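# Converse Theorems for Control Barrier Functions on Arbitrary Closed Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestres and Cortés proved that a closed set made invariant by a locally Lipschitz feedback admits a control barrier function (CBF) if one of four additional hypotheses holds. They left the general case open. We show that no additional hypothesis is needed: a candidate function agrees near the boundary with a CBF exactly when it satisfies Nagumo's boundary condition. We then prove that a class $\mathcal K_\infty$ function $\alpha$ can be used in the CBF inequality for every safe set if and only if $\int_0^1dr/\alpha(r)<\infty$. For a fixed locally Lipschitz safe feedback, we characterize by robustness properties when $\alpha$ can be chosen with a divergent integral and when it can be chosen locally Lipschitz, and we identify the infimum of the admissible linear gains. Finally, safe stabilization of an interior equilibrium by such a feedback always yields a compatible pair of control Lyapunov and barrier functions.

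## I. Introduction

A CBF encodes the invariance of a set $\{h\ge0\}$ through the inequality $\dot h\ge-\alpha(h)$. The function $\alpha$, which we call the *rate*, limits how fast the state may approach the boundary. Since one rate must serve on the whole set, unbounded sets pose a difficulty that compact ones do not. This paper determines whether invariance alone guarantees a CBF, and which rates can be used.

*Literature Review:* For compact safe sets, every defining function with nonvanishing gradient on the boundary is a CBF [2], [3]. Konda, Ames and Coogan [4] obtain a locally Lipschitz comparison function under compactness and smoothness assumptions. Other converse theorems assume robust safety [5]–[7] or produce time-varying certificates [8].

The closest work is that of Mestres and Cortés [1]. Their Theorem IV.3 gives four sufficient conditions for a possibly unbounded safe set to admit a CBF, and their Example IV.10 satisfies none of them. For the remaining cases they introduce extended CBFs (eCBFs), whose rate also depends on $\|x\|$. These have since been used for noncompact sets in [9].

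Lyu, Xu, Hong and Xie [10] give necessary and sufficient conditions for zeroing and exponential barrier functions in safety verification. We know that work only through its abstract and do not compare hypotheses in detail. The works [11], [12] relate barrier functions to reachability value functions, which need not be differentiable. The paper [13] shows that a function that is already a CBF can be altered at finitely many interior points and remain one. For joint safety and stability, [14] constructs certificates that blow up at the boundary of their domain, and [15] treats compact sets under strict compatibility.

We borrow Lieberman's regularized distance [16] and the smoothing and flattening techniques of Lin, Sontag and Wang [17]. The principle that smooth certificates correspond to robustness comes from converse Lyapunov theory [18]. One of our constructions is modeled on the Lyapunov characterization of forward completeness [19].

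*Statement of Contributions:* Throughout, sets are closed with nonempty interior, dynamics and feedbacks are locally Lipschitz, and CBFs are continuously differentiable.

1. We show that every safe set admits a CBF, which can be chosen equal to any given candidate near the boundary. This removes all four hypotheses of [1, Theorem IV.3].
2. We prove that a rate works for all safe sets if and only if $1/\alpha$ is integrable at zero. Thus $\sqrt r$ always works. Each rate with a divergent integral fails for a half-plane and some smooth complete vector field.
3. For a fixed safe feedback, we give necessary and sufficient conditions for the existence of a CBF whose rate has a divergent integral, and of one whose rate is locally Lipschitz.
4. We remove the additional hypotheses from the result on compatible pairs in [1, Theorem V.3(ii)].

Table I collects these statements.

| Result | Setting | Conclusion |
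|---|---|---|
| Thm IV.2 | any candidate $h$ | Nagumo's condition ⇔ a CBF equals $h$ near the boundary |
| Thm IV.5 | all safe closed loops | $\alpha$ always works ⇔ $\int_0^1dr/\alpha<\infty$ |
| Thm IV.9(i) | one safe closed loop | some $\alpha$ with $\int_0^1dr/\alpha=\infty$ works ⇔ robustness on finite horizons |
| Thm IV.9(ii) | one safe closed loop | some locally Lipschitz $\alpha$ works ⇔ robustness to exponentially decaying disturbances |
| Thm V.1 | safe stabilization of an interior point | a pair exists that is compatible for every rate |

*Table I: Main results.*

## II. Preliminaries

This section fixes terminology and records two approximation lemmas.

### A. Notation

The set $\mathcal C\subsetneq\mathbb R^n$ is closed and has nonempty interior $\Omega$. Its signed distance is the 1-Lipschitz function
$$d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal C)-\operatorname{dist}(x,\mathcal C).$$
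We write $B(p,r)$ for a closed ball, and *smooth* means $C^\infty$.

A *rate* is an extended class $\mathcal K_\infty$ function. Only its values on $[0,\infty)$ matter here. A rate is *Osgood* if $\int_0^1dr/\alpha(r)=\infty$, that is, if positive solutions of $\dot r=-\alpha(r)$ never reach zero. Locally Lipschitz rates are Osgood.

Fix a smooth probability density $\chi$ supported in $[1,2]$. For nondecreasing $\omega:(0,\infty)\to[0,\infty)$, the average $\bar\omega(r)=\int\omega(rt)\chi(t)\,dt$ is smooth and nondecreasing on $(0,\infty)$. It satisfies $\omega(r)\le\bar\omega(r)\le\omega(2r)$.

### B. Control Lyapunov and Barrier Functions

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with $f$ locally Lipschitz. A *controller* is a locally Lipschitz map $k:\mathbb R^n\to\mathbb R^m$. We write $F(x)=f(x,k(x))$ and denote the flow of $F$ by $\phi_t$.

The controller is *safe* if trajectories starting in $\mathcal C$ stay there for as long as they exist. The set is *safe* if it has a safe controller. We do not assume forward completeness. A safe controller also makes $\Omega$ forward invariant, because $\phi_t$ is an open map.

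A *candidate* is a $C^1$ function $h:\mathbb R^n\to\mathbb R$ that is positive on $\Omega$, zero on $\partial\mathcal C$ and negative outside $\mathcal C$. It is *regular* if $\nabla h\ne0$ on $\partial\mathcal C$. If $k$ is safe, differentiation along trajectories shows that every candidate satisfies
$$\nabla h^TF\ge0\quad\text{on }\partial\mathcal C.\tag{2}$$

**Definition II.1** *(Control barrier function [1], [2]):* A candidate $h$ is a **CBF** with rate $\alpha$ if each $x\in\mathcal C$ has an input $u$ with
$$\nabla h(x)^Tf(x,u)\ge-\alpha(h(x)).\tag{3}$$
It is a **CBF for $k$** if $u=k(x)$ always works.

Integrating (3) shows that a CBF for a safe controller satisfies
$$\int_{h(\phi_t(x))}^{h(x)}\frac{dr}{\alpha(r)}\le t\qquad(x\in\Omega,\ t\ge0)\tag{4}$$
whenever $\phi_t(x)$ is defined. The result we improve is the following.

**Theorem II.2** *(Conditional converse theorem [1, Theorem IV.3]):* A safe set with candidate $h$ admits a CBF in each of these cases:

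- (i) for some choice of inputs $u_*(x)$ and some rate $\alpha$, one has $\nabla h^Tf(\cdot,u_*)\ge-\alpha(r)$ on $\{0\le h\le r\}$ for all $r\ge0$;
- (ii) under some safe controller, $h$ is bounded away from zero along each trajectory starting in $\Omega$;
- (iii) $f$ and some safe controller are $C^1$, and $\|\nabla h\|^2$ and $\|\nabla\|F\|^2\|^2$ are bounded on $\mathcal C$ by polynomials in $\|F\|$;
- (iv) $\mathcal C$ is compact.

**Remark II.3** *(When a CBF certifies safety):* Inequality (3) alone does not imply invariance [4, Example 4]. A CBF for $k$ does prove that $k$ is safe if it is regular, by Nagumo's theorem [20]. By Grönwall's inequality, it also does so if
$$\nabla h^TF\ge-L|h|\tag{5}$$
holds outside $\mathcal C$ for a continuous $L:\mathbb R^n\to[0,\infty)$. We therefore keep track of both properties. •

**Definition II.4** *(Compatible pair [1]):* Let $\Gamma\supset\mathcal C$ be open and contain $0$. A positive definite $V\in C^1(\Gamma)$ with compact sublevel sets is a control Lyapunov function (**CLF**) if, for some positive definite $W$, each $x\in\Gamma\setminus\{0\}$ has an input with $\nabla V(x)^Tf(x,u)\le-W(x)$. A CLF and a CBF are **compatible** if at each $x\in\mathcal C$ one input satisfies both inequalities.

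### C. Approximation Lemmas

**Lemma II.5** *(Small positive functions):* If $\eta:\mathbb R^n\to(0,\infty)$ is bounded away from zero on bounded sets, there is a smooth $\vartheta>0$ with $\vartheta+\|\nabla\vartheta\|\le\eta$.

*Proof.* Take a locally finite smooth partition of unity $\{\psi_j\}_{j\ge1}$ with compact supports. Choose $c_j>0$ with $c_j(\psi_j+\|\nabla\psi_j\|)\le2^{-j}\eta$, and set $\vartheta=\sum c_j\psi_j$. ∎

The next lemma is a variant of [17, Theorem B.1].

**Lemma II.6** *(Smoothing):* Let $g$ be locally Lipschitz on $\Omega$, and let $\ell$, $\Lambda$ and $e>0$ be continuous there. Suppose $\nabla g^TF\ge\ell$ and $\|\nabla g\|\le\Lambda$ almost everywhere. Then some smooth $\tilde g$ on $\Omega$ satisfies
$$|\tilde g-g|\le e,\qquad\nabla\tilde g^TF\ge\ell-e,\qquad\|\nabla\tilde g\|\le\Lambda+e.$$

*Proof.* Take a partition of unity of $\Omega$ as above. By uniform continuity, a sufficiently fine mollification $g_j$ of $g$ satisfies, on $\operatorname{supp}\psi_j$,
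$$\nabla g_j^TF\ge\ell-\tfrac e2,\qquad\|\nabla g_j\|\le\Lambda+\tfrac e2,\qquad|g_j-g|(1+\|\nabla\psi_j\|)(1+\|F\|)\le2^{-j-1}e.$$
Set $\tilde g=\sum\psi_jg_j$ and use $\nabla\tilde g=\sum\psi_j\nabla g_j+\sum(g_j-g)\nabla\psi_j$. ∎

We also use a consequence of the mean value theorem. Suppose a continuous function vanishes on $\partial\mathcal C$, is $C^1$ elsewhere, and has gradient tending to zero at each point of $\partial\mathcal C$. Then it is $C^1$ on $\mathbb R^n$.

## III. Problem Statement

We study three questions about system (1).

- **(P1)** Can hypotheses (i)–(iv) be removed from Theorem II.2, while keeping the CBF regular when the candidate is?
- **(P2)** Which rates are available for all safe sets? When does a given closed loop admit an Osgood rate, or a locally Lipschitz one?
- **(P3)** Does safe stabilization alone guarantee a compatible CLF-CBF pair?

## IV. Converse Results for Safety

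This section answers (P1) and (P2). We first show that a safe set can admit a CBF and still exclude all Osgood rates, whichever candidate is used.

**Example IV.1** *(A half-plane with no Osgood rate):* Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot z=z^3,\qquad\mathcal C=\{\operatorname{Re}z\ge0\}.$$
The imaginary axis is invariant, so $\mathcal C$ is safe. The map $w=z^{-2}$ is a diffeomorphism from $\Omega$ onto $\mathbb C\setminus(-\infty,0]$, and $\dot w=-2$. Hence, for $\epsilon>0$, the point $z_\epsilon=(1-i\epsilon)^{-1/2}$ flows to $z'_\epsilon=(-1-i\epsilon)^{-1/2}$ in time $T(\epsilon)=1$.

We have $0<\operatorname{Re}z'_\epsilon\le\epsilon$. As $\epsilon\to0$, also $z_\epsilon\to1\in\Omega$ and $z'_\epsilon\to i\in\partial\mathcal C$. Every candidate therefore satisfies $h(z_\epsilon)\ge c$ and $h(z'_\epsilon)\le K\epsilon$ for small $\epsilon$, with constants $0<c\le1\le K$. If it is a CBF, (4) gives
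$$\int_{K\epsilon}^c\frac{dr}{\alpha(r)}\le T(\epsilon).\tag{6}$$
So its rate is not Osgood.

On the other hand, the regular candidate $h=\operatorname{Re}z/(1+|z|^2)^3$ satisfies $\dot h\ge-9|z|^2h\ge-9\sqrt h$ on $\mathcal C$. △

### A. Converse Theorem for CBFs

Our construction caps a candidate at a small, slowly varying height. Fix a smooth, concave, nondecreasing $\sigma:\mathbb R\to\mathbb R$ with $\sigma(s)=s$ for $s\le1/2$ and $\sigma(s)=1$ for $s\ge2$. For a candidate $h$ and a smooth function $\theta>0$, define
$$h_\theta=\theta\,\sigma(h/\theta).$$
This is a candidate as smooth as $h$. It equals $h$ on $\{h<\theta/2\}$, which is a neighborhood of $\mathbb R^n\setminus\Omega$. With $s=h/\theta$,
$$\nabla h_\theta=a\nabla h+b\nabla\theta,\qquad a=\sigma'(s),\quad b=\sigma(s)-s\sigma'(s).\tag{7}$$

On $\mathcal C$ we have
$$\begin{gathered}a,b\ge0,\qquad a+b\le1,\\ a>0\ \Rightarrow\ h<2\theta\ \text{ and }\ h_\theta\ge h/2,\qquad b>0\ \Rightarrow\ h_\theta\ge\theta/2.\end{gathered}\tag{8}$$
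Indeed, concavity gives $b\ge0$, and also $\sigma(s)\ge s/2$ on $[0,2]$. The sum $a+b=\sigma(s)+(1-s)\sigma'(s)$ is at most $s+(1-s)$ for $s\le1$, and at most $\sigma(s)$ for $s\ge1$. Finally, $b=0$ for $s\le1/2$.

Note also that $a|h|+b\theta=|h_\theta|$. So if $h$ satisfies (5) on $\mathbb R^n$, then $h_\theta$ does too, with $L+|\nabla\theta^TF|/\theta$ in place of $L$.

**Theorem IV.2** *(Converse CBF result without additional hypotheses):* For any candidate $h$, the following are equivalent:

- (i) each $p\in\partial\mathcal C$ has an input $u_p$ with $\nabla h(p)^Tf(p,u_p)\ge0$;
- (ii) some CBF of $\mathcal C$ equals $h$ on a neighborhood of $\mathbb R^n\setminus\Omega$.

If $k$ is a safe controller, both statements hold, and the CBF can be taken to be a CBF for $k$.

*Proof.* Evaluating (3) on $\partial\mathcal C$ shows that (ii) implies (i). Assume (i).

*First step: choice of the cap.* Fix an integer $j\ge1$. Each $p\in\partial\mathcal C$ has an open neighborhood on which $\nabla h^Tf(\cdot,u_p)>-1/j$. Finitely many of these cover $\partial\mathcal C\cap B(0,j)$, and $h$ is bounded away from zero on the uncovered part of $\mathcal C\cap B(0,j)$.

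Hence there are $r_j>0$ and a finite nonempty set $U_j$ of inputs such that
$$\max_{u\in U_j}\nabla h(x)^Tf(x,u)>-1/j\quad\text{if }\|x\|\le j\text{ and }0\le h(x)\le r_j.$$
Let $M_j\ge1$ bound $\|f\|$ on $B(0,j)\times U_j$. Lemma II.5 gives a smooth $\theta>0$ such that, for every $j$,
$$\theta+\|\nabla\theta\|\le\min\Big\{\frac{r_j}2,\frac1{jM_j}\Big\}\quad\text{on }S_j=\{j-1\le\|x\|<j\}.$$

Set $H(x)=\sup_u\nabla h_\theta(x)^Tf(x,u)\in(-\infty,\infty]$, and let $x\in\mathcal C\cap S_j$. Every $u\in U_j$ satisfies $\nabla\theta(x)^Tf(x,u)\ge-1/j$. If $a(x)>0$, then $h(x)\le r_j$, so some $u\in U_j$ also satisfies $\nabla h(x)^Tf(x,u)>-1/j$. In either case (7) and (8) give
$$H\ge-1/j\quad\text{on }\mathcal C\cap S_j.\tag{9}$$

*Second step: choice of the rate.* Let $\epsilon>0$. The set $\{x\in\mathcal C:H(x)\le-\epsilon\}$ is closed because $H$ is lower semicontinuous. It is bounded by (9), and it misses $\partial\mathcal C$ by (i). Thus $h_\theta$ is bounded away from zero on it. Consequently
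$$\omega(r)=\sup\{\max(0,-H(x)):0\le h_\theta(x)\le r\}$$
is nondecreasing, is at most $1$, and tends to $0$ as $r\to0$.

Set $\alpha(0)=0$ and $\alpha(r)=r+\bar\omega(r)$ for $r>0$. This is a rate. On $\Omega$ we have $H>-\alpha(h_\theta)$, so some input satisfies (3) for $h_\theta$. At $p\in\partial\mathcal C$, the input $u_p$ does. This proves (ii).

For the last assertion, use (2) and apply the equivalence to the system $\dot x=F(x)$. ∎

**Remark IV.3** *(Comparison with [1]):* Theorem IV.2 contains Theorem II.2, and its CBF is regular whenever $h$ is. Every eCBF satisfies (i), so every eCBF becomes an ordinary CBF after a change away from the boundary. The proof of the equivalence uses only continuity of $f$, and it remains valid when inputs are restricted to any fixed nonempty set. •

### B. Rates Available for Every Safe Set

The rate in Theorem IV.2 depends on the data. To prescribe it, we need a candidate that behaves well near the boundary.

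**Lemma IV.4** *(A candidate with locally linear decay):* If $k$ is safe, some candidate $\rho$ satisfies (5) on $\mathbb R^n$. If $\mathcal C$ has a regular candidate of class $C^q$, $q\in\{1,2,\dots,\infty\}$, then $\rho$ can be taken regular and of class $C^q$.

*Proof.* It suffices to find $L$ bounded on bounded sets, since such a function has a continuous majorant.

Suppose first that $h$ is a regular candidate of class $C^q$ with $q\ge2$. Then $\nabla h^TF$ is locally Lipschitz and satisfies (2). On each bounded set we thus have $\nabla h^TF\ge-K|d|$ for some $K$, while regularity gives $|d|\le K'|h|$. So $\rho=h$ works.

In the remaining cases we use the regularized distance of [16]. Let $\xi$ be an even smooth probability density supported in the open unit ball. Define $\rho(x)$ by
$$\rho(x)=\int d\big(x-\tfrac12\rho(x)z\big)\,\xi(z)\,dz.$$
The right side is a $\frac12$-contraction in $\rho(x)$. Hence $\rho$ is well defined and 2-Lipschitz, and $|\rho-d|\le|\rho|/2$. In particular, $\rho$ has the sign of $d$.

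Off $\partial\mathcal C$, the implicit function theorem shows that $\rho$ is smooth, with
$$\nabla\rho(x)=\frac{\int\nabla d(y)\,\xi(z)\,dz}{1+\frac12\int z^T\nabla d(y)\,\xi(z)\,dz},\qquad y=x-\tfrac12\rho(x)z.\tag{10}$$
The denominator is at least $1/2$. Also $\|y-x\|<|d(x)|$, so $y\notin\partial\mathcal C$. For almost every $z$ we have $\nabla d(y)=(y-p)/d(y)$, where $p$ is a boundary point nearest to $y$. Moreover,
$$\|x-p\|\le2\|x-y\|+|d(x)|\le\tfrac52|\rho(x)|.$$

We claim that $\nabla d(y)^TF(p)\ge0$, which is the classical tangency argument of [21]. Suppose not, and consider the open ball with center $y$ and radius $|d(y)|$.

- If $y\notin\mathcal C$, the forward trajectory from $p$ enters this ball and so leaves $\mathcal C$.
- If $y\in\Omega$, the backward trajectory from $p$ enters it, so a point of $\Omega$ flows to $p$.

Both contradict safety. If $K$ is a Lipschitz constant of $F$ on $B(x,\frac52|\rho(x)|)$, the claim and (10) give
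$$\nabla\rho(x)^TF(x)\ge-5K|\rho(x)|.$$

If $\mathcal C$ has a regular candidate, then $\nabla d(y)=\nu(p)$, where $\nu$ is the continuous inward unit normal. Since $\xi$ is even, (10) gives $\nabla\rho(x)\to\nu(p_0)$ as $x\to p_0\in\partial\mathcal C$. The boundary has measure zero, so the Lipschitz function $\rho$ has a continuous distributional gradient. It is therefore a regular candidate, and (5) holds on $\partial\mathcal C$ by (2).

Otherwise, replace $\rho$ by $\rho|\rho|$. This is a candidate, and it satisfies (5) with $L$ doubled. ∎

**Theorem IV.5** *(Characterization of universal rates):* Let $\alpha$ be a rate.

- (i) Suppose $\int_0^1dr/\alpha(r)<\infty$. Then for every system (1), set $\mathcal C$ and safe controller $k$, there is a CBF for $k$ with rate $\alpha$ that satisfies (5) on $\mathbb R^n$. If $\mathcal C$ has a regular candidate of class $C^q$, the CBF can be taken regular and of class $C^q$.
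- (ii) Suppose $\int_0^1dr/\alpha(r)=\infty$. Then there is a smooth complete planar vector field for which a half-plane is safe but has no CBF with rate $\alpha$.

*Proof.* **We first prove (i).** Take $\rho$ and $L$ from Lemma IV.4. By monotonicity, $r/\alpha(r)\le\int_0^rds/\alpha(s)\to0$ as $r\to0$. So there is a function $\eta>0$, bounded away from zero on bounded sets, such that
$$L(x)r\le\alpha(r/2)\quad\text{for }0\le r\le2\eta(x).\tag{11}$$

Let $\gamma(r)=\bar\alpha(r/4)$, so that $\alpha(r/4)\le\gamma(r)\le\alpha(r/2)$. Then $\Phi(r)=\int_0^rds/\gamma(s)$ is finite, and $\Phi$ is a smooth diffeomorphism of $(0,\infty)$ onto $(0,\Phi(\infty))$. By Lemma II.5, choose a smooth $\vartheta>0$ with
$$\vartheta+\|\nabla\vartheta\|\le\min\{\Phi(\eta),(1+\|F\|)^{-1}\}.$$
The smooth function $\theta=\Phi^{-1}(\vartheta)$ satisfies $0<\theta\le\eta$ and
$$\nabla\theta^TF=\gamma(\theta)\nabla\vartheta^TF\ge-\alpha(\theta/2).$$

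Combining this with (7), (8) and (11), we obtain on $\mathcal C$
$$\nabla\rho_\theta^TF\ge-a\,\alpha(\rho/2)-b\,\alpha(\theta/2)\ge-(a+b)\,\alpha(\rho_\theta)\ge-\alpha(\rho_\theta).$$
The function $\rho_\theta$ inherits (5), regularity and smoothness from $\rho$.

**We now prove (ii).** The larger rate $\alpha(r)+r$ is still Osgood. This is clear if $\alpha(r)\ge r$ near zero. Otherwise $\alpha(r_j)<r_j$ along a sequence $r_j\to0$, and each interval $[r_j/2,r_j]$ contributes at least $1/4$ to the integral. We may therefore assume $\alpha(r)\ge r$.

Let $\gamma=4\bar\omega$, where $\omega(s)=\alpha(\min\{s,2\})$. Then $\gamma$ is smooth, positive and nondecreasing on $(0,\infty)$, and constant on $[2,\infty)$. On $(0,1]$ it satisfies $4\alpha(s)\le\gamma(s)\le4\alpha(2s)$. Consider the smooth vector field
$$\dot z=\tfrac12\gamma(|z|^{-2})\,z^3.$$
It has the orbits of Example IV.1, so the right half-plane is safe. For $w=z^{-2}$ we get $\dot w=-\gamma(|w|)$. Since $\int_0^1ds/\gamma(s)=\infty$, the modulus $|w|$ cannot reach zero in finite positive or negative time. The field is thus complete.

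Put $I(\epsilon)=\int_\epsilon^1dr/\alpha(r)$. The travel time from $z_\epsilon$ to $z'_\epsilon$ is now
$$T(\epsilon)=\int_{-1}^1\frac{ds}{\gamma(\sqrt{s^2+\epsilon^2})}\le\frac{2\epsilon}{\gamma(\epsilon)}+2\int_\epsilon^1\frac{ds}{\gamma(s)}\le\frac{1+I(\epsilon)}2.$$
A CBF with rate $\alpha$ would give (6). Because $\alpha(r)\ge r$, the left side of (6) is at least $I(\epsilon)-\log K-I(c)$. Hence $I(\epsilon)$ would stay bounded as $\epsilon\to0$, a contradiction. ∎

**Remark IV.6** *(Minimal barrier functions):* Let $h$ be the CBF from Theorem IV.5(i). On the open neighborhood $\{h>-e^{-L}\}$ of $\mathcal C$, it satisfies $\nabla h^TF\ge-\mu(h)$, where $\mu(r)=\alpha(r)$ for $r\ge0$ and $\mu(r)=|r|\max\{0,\log(1/|r|)\}$ for $r<0$. This $\mu$ is a minimal function by [4, Theorem 2]. Every safe closed loop therefore has a minimal barrier function on a neighborhood of $\mathcal C$, with no compactness or boundary regularity assumed. •

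### C. Rates Available for a Given Closed Loop

By (4), an Osgood rate gives a positive lower bound on $h$ at every finite time along interior trajectories. A linear rate gives an exponential bound. We now determine which closed loops admit such rates.

Let $\delta:\mathbb R^n\to(0,\infty)$ be continuous, $c>0$ and $\lambda\ge0$. A *$(\delta,c,\lambda)$-trajectory* is an absolutely continuous curve $x:[0,t_1]\to\mathbb R^n$, of duration $t_1\in[0,\infty)$, with
$$\|\dot x(t)-F(x(t))\|\le c\,e^{-\lambda t}\delta(x(t))\quad\text{for almost every }t.$$

**Definition IV.7** *(Two robustness properties):* Let $k$ be a safe controller.

- It is **robust on finite horizons** if there is $\delta$ such that, for each $x_0\in\Omega$ and $T<\infty$, some $c>0$ keeps all $(\delta,c,0)$-trajectories from $x_0$ of duration at most $T$ in $\mathcal C$.
- It is **$\lambda$-robust** if there is $\delta$ such that, for each $x_0\in\Omega$, some $c>0$ keeps all $(\delta,c,\lambda)$-trajectories from $x_0$ in $\mathcal C$.

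Unlike in [5]–[7], the tolerated disturbance depends on the initial state and may vanish as that state approaches the boundary. The next lemma turns this tolerance into a Lipschitz function.

**Lemma IV.8** *(Robustness margins):* Let $k$ be safe, $\lambda\ge0$, and $\delta_0>0$ continuous. There are functions $g_T:\mathbb R^n\to[0,1]$, nonincreasing in $T\in[0,\infty]$, such that:

- (a) $g_T=0$ outside $\Omega$;
- (b) $g_T(\phi_t(x))\ge e^{-\lambda t}g_{T+t}(x)$ whenever $t\ge0$ and $\phi_t(x)$ is defined;
- (c) $g_T$ is locally Lipschitz on $\mathbb R^n$, uniformly in $T$;
- (d) $g_T(x_0)>0$ if $x_0\in\Omega$ and, for some $c_0>0$, all $(\delta_0,c_0,\lambda)$-trajectories from $x_0$ of duration at most $T$ stay in $\mathcal C$.

*Proof.* Let $\kappa(p)$ be the least common upper bound, on $B(p,2)$, of $1+\|F\|$, of $1/\delta_0$, and of the Lipschitz constant of $F$. Lemma II.5 gives a 1-Lipschitz function $\delta$ with $0<\delta\le1/(8\kappa^2)$. In particular, $\delta\le\delta_0$.

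Call a $(\delta,c,\lambda)$-trajectory a *$c$-approach* if
$$d(x(t_1))\le c\,e^{-\lambda t_1}\delta(x(t_1)).\tag{12}$$
For $c\le1$, its speed inside $B(p,2)$ is at most $\kappa(p)$. Define
$$g_T(x_0)=\min\big\{1,\ \inf\{c>0:\text{there is a $c$-approach from $x_0$ of duration at most $T$}\}\big\}.$$
Curves of duration zero give (a). Following the flow from $x$ for time $t$, and then a $c$-approach from $\phi_t(x)$, gives an $e^{\lambda t}c$-approach from $x$. This proves (b).

**To prove (c),** fix $p$ and write $\kappa=\kappa(p)$. Let $x_0$ and $x_0+v$ lie in $B(p,1/4)$. Given a $c$-approach $x(\cdot)$ from $x_0$ with $c\le1$, set
$$y(t)=x(t)+\max\{0,1-\kappa t\}\,v.$$
The two curves agree for $t\ge1/\kappa$. For $t\le1/\kappa$, both lie in $B(p,2)$, and
$$\|\dot y-F(y)\|\le ce^{-\lambda t}\delta(x)+2\kappa\|v\|\le ce^{-\lambda t}\delta(y)+3\kappa\|v\|.$$
If $t_1\le1/\kappa$, then $y$ satisfies (12) up to an error of at most $2\|v\|$.

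So $y$ is a $(c+K\|v\|)$-approach, where $K=3\kappa e^\lambda/\min_{B(p,2)}\delta$. It follows that $g_T(x_0+v)\le g_T(x_0)+K\|v\|$, the case $g_T(x_0)=1$ being trivial. Exchanging the two points proves (c).

**To prove (d),** suppose $g_T(x_0)=0$. Take a $c$-approach from $x_0$ of duration $t_1\le T$, with $c\le\min\{1,c_0\}$. Let $p$ be its endpoint and write $\kappa=\kappa(p)$. The curve lies in $B(p,1)$ at all times $t\ge t_1-1/\kappa$. By (12), there is $v$ with
$$p+v\notin\mathcal C,\qquad\|v\|\le2ce^{-\lambda t_1}\delta(p)\le\tfrac14.$$

If $t_1\ge1/\kappa$, set $y(t)=x(t)+\max\{0,1-\kappa(t_1-t)\}\,v$. This curve starts at $x_0$ and ends outside $\mathcal C$. Where it differs from $x$,
$$\|\dot y-F(y)\|\le ce^{-\lambda t}\delta(x)+2\kappa\|v\|\le ce^{-\lambda t}\Big(\frac1{8\kappa(x(t))}+\frac1{2\kappa(p)}\Big)\le ce^{-\lambda t}\delta_0(y).$$
The last step uses $y(t)\in B(x(t),2)\cap B(p,2)$. Thus $y$ is a $(\delta_0,c_0,\lambda)$-trajectory, contrary to the hypothesis.

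Hence $t_1<1/\kappa\le1$, and the whole approach lies in $B(x_0,2)$. Letting $c\to0$, the Arzelà–Ascoli theorem yields a trajectory of $F$ from $x_0$ that ends in $\{d\le0\}$. This contradicts the invariance of $\Omega$. ∎

**Theorem IV.9** *(Osgood and Lipschitz rates):* Let $k$ be a safe controller.

- (i) There is a CBF for $k$ with an Osgood rate if and only if $k$ is robust on finite horizons. This is the case if all trajectories starting in $\Omega$ exist for all $t\ge0$.
- (ii) There is a CBF for $k$ with a locally Lipschitz rate if and only if $k$ is $\lambda$-robust for some $\lambda$. Moreover, with $\inf\emptyset=\infty$,
$$\inf\{\lambda>0:\text{some CBF for $k$ has rate }\lambda r\}=\inf\{\lambda\ge0:k\text{ is $\lambda$-robust}\}.$$

The CBFs constructed from the robustness properties satisfy (5) outside $\mathcal C$.

*Proof.* **Necessity.** Let $h$ be a CBF for $k$ with rate $\alpha$, and put $\delta=(1+\|\nabla h\|)^{-1}$. Along a $(\delta,c,\lambda')$-trajectory from $x_0\in\Omega$,
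$$\dot h\ge-\alpha(h)-ce^{-\lambda't}$$
until $h$ first vanishes.

For $\lambda'=0$, reaching zero takes time at least $\int_0^{h(x_0)}dr/(\alpha(r)+c)$. If $\alpha$ is Osgood, this tends to infinity as $c\to0$. So $k$ is robust on finite horizons.

If $\alpha(r)=\lambda r$ and $\lambda'>\lambda$, then
$$e^{\lambda t}h(x(t))\ge h(x_0)-\frac c{\lambda'-\lambda},$$
which is positive for small $c$. So $k$ is $\lambda'$-robust.

If $\alpha$ is locally Lipschitz, then $\alpha(r)\le\lambda r$ on $[0,2]$ for some $\lambda>0$. Since $s\sigma'(s)\le\sigma(s)$, the function $\sigma(h)$ is a CBF for $k$ with rate $\lambda r$, and the preceding case applies.

**Sufficiency in (i).** Apply Lemma IV.8 with $\lambda=0$ and with $\delta_0$ from Definition IV.7. Then $g_T>0$ on $\Omega$ for all finite $T$.

*First step: a function that blows up at the boundary.* Exhaust $\Omega$ by nonempty compact sets $K_j\subset\operatorname{Int}K_{j+1}$, $j\ge1$. Choose $1=m_0>m_1>\cdots\to0$ with $m_j\le\min_{K_j}g_j$. Let $\Psi:(0,1]\to[0,\infty)$ be the piecewise linear function with $\Psi(m_j)=j/2$. Define
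$$Y(x)=\sup_{0\le T<\infty}\big(\Psi(g_T(x))-T\big),\qquad x\in\Omega.$$
The term with $T=0$ is nonnegative. If $x\in K_i$, $T>i$ and $j=\lceil T\rceil$, the corresponding term is at most $j/2-(j-1)\le0$. So on $K_i$ only the values $T\le i$ matter, and for these $g_T\ge m_i$. By (c), $Y$ is finite and locally Lipschitz.

By (a) and (c), $Y\ge\Psi(g_0)$ tends to infinity at each point of $\partial\Omega$. By (b), $Y(\phi_t(x))\le Y(x)+t$, so $\nabla Y^TF\le1$ almost everywhere. Lemma II.6, applied to $-Y-1$ with $e=1$, yields a smooth function $Z\ge Y$ with $\nabla Z^TF\le2$.

*Second step: flattening.* The sets $\{x\in\Omega:Z(x)\le s,\ \|x\|\le s\}$ are compact. Let $N(s)\ge1$ be a nondecreasing bound for $\|\nabla Z\|$ on them. For $s\ge0$, put
$$\beta(s)=e^{-s}\int_s^{s+1}\frac{dt}{N(t)},\qquad\zeta(s)=\int_s^\infty\beta(t)\,dt.$$
The function $\beta$ is continuous, positive, strictly decreasing, and at most $e^{-s}/N(s)$.

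Define $h=\zeta(Z)$ on $\Omega$ and $h=-\rho^2$ elsewhere, with $\rho$ from Lemma IV.4. On $\Omega$ we have $h\le e^{-Z}$, and $\|\nabla h\|\le e^{-Z}$ wherever $Z(x)\ge\|x\|$. Thus $h$ and $\nabla h$ tend to zero at each boundary point, and $h$ is a candidate. It satisfies (5) outside $\mathcal C$.

On $\mathcal C$ we have $\nabla h^TF\ge-\alpha(h)$, where $\alpha(0)=0$ and $\alpha=2\beta\circ\zeta^{-1}$ on $(0,\zeta(0)]$. This function is continuous and strictly increasing, so it extends to a rate. The substitution $r=\zeta(s)$ gives
$$\int_0^{\zeta(0)}\frac{dr}{\alpha(r)}=\int_0^\infty\frac{ds}2=\infty.$$

For the last claim in (i), suppose that trajectories from $\Omega$ exist for all $t\ge0$. Each arc $\{\phi_t(x_0):0\le t\le T\}$ has a compact neighborhood in $\Omega$. Grönwall's inequality on that neighborhood gives robustness on finite horizons with $\delta\equiv1$.

**Sufficiency in (ii).** Let $k$ be $\lambda$-robust, and take $g=g_\infty$ from Lemma IV.8. It is locally Lipschitz on $\mathbb R^n$ and positive exactly on $\Omega$. Almost everywhere, $\nabla g^TF\ge-\lambda g$ and $\|\nabla g\|\le\Lambda$, for some $\Lambda$ continuous on all of $\mathbb R^n$.

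For $0<\epsilon<1$, apply Lemma II.6 with $\ell=-\lambda g$ and $e=\epsilon g$. Set $h=\tilde g^{1+\epsilon}$ on $\Omega$ and $h=-\rho^2$ elsewhere. Near a boundary point, $\tilde g$ tends to zero and $\nabla\tilde g$ stays bounded. So $h$ is a candidate, and on $\mathcal C$
$$\nabla h^TF\ge-\frac{(1+\epsilon)(\lambda+\epsilon)}{1-\epsilon}\,h.$$
Every linear gain larger than $\lambda$ is therefore admissible. Together with necessity, this proves (ii). ∎

Example IV.1 shows that safety does not imply robustness on finite horizons. The next example separates the two robustness properties.

**Example IV.10** *(The example left open in [1]):* Consider
$$\dot x=e^x\sin x,\qquad\mathcal C=\{\sin x\ge0\},$$
from [1, Example IV.10]. By Theorem IV.5, it has a smooth regular CBF with rate $\sqrt r$. Its trajectories are bounded, so by Theorem IV.9(i) it also has a CBF with an Osgood rate.

No locally Lipschitz rate is possible. The equilibrium $p_j=(2j+1)\pi\in\partial\mathcal C$ has linearization $-e^{p_j}$. Along an interior trajectory converging to $p_j$, every candidate is therefore $O(\exp(-e^{p_j}t/2))$. A rate with $\alpha(r)\le\lambda r$ on $[0,1]$ would force $h(x(t))\ge c\,e^{-\lambda t}$ for some $c>0$ and all large $t$. These bounds conflict once $e^{p_j}>2\lambda$. △

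## V. Converse Theorem for Joint Safety and Stability

We turn to (P3). As in [1], assume $0\in\Omega$. A safe controller is *safe stabilizing* if it makes the origin asymptotically stable, with region of attraction $\Gamma\supset\mathcal C$. In this case the restrictions on the rate disappear.

**Theorem V.1** *(Compatible pairs from safe stabilization):* Let $k$ be safe stabilizing. There are a CLF $V$ on $\Gamma$, with associated function $W$, and a candidate $h$ satisfying (5) on $\mathbb R^n$, such that
$$\nabla V^TF\le-W,\qquad\nabla h^TF\ge0\qquad\text{on }\mathcal C.$$
In particular, $(V,h)$ is a compatible CLF-CBF pair for every rate. If $\mathcal C$ has a regular candidate, $h$ can be taken regular.

*Proof.* By [22, Theorem 4.17], there are positive definite functions $V$ (smooth) and $W$ (continuous) on the open set $\Gamma$ such that $\nabla V^TF\le-W$ and the sublevel sets of $V$ are compact.

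Take $\rho$ from Lemma IV.4, and cap it at the constant height $\theta=\rho(0)/4$. Then $\rho_\theta$ satisfies (5), and it is constant near $\{V\le v_0\}$ for some $v_0>0$. The sets $\{v_0\le V\le s\}$ are compact and exclude the origin. Hence there is a smooth nondecreasing $\psi$ with $\psi'(V)W\ge L$ on $\{V\ge v_0\}$.

Using a cutoff supported in $\Gamma$, choose a smooth $M>0$ on $\mathbb R^n$ that equals $e^{-\psi(V)}$ near $\mathcal C$. The candidate $h=M\rho_\theta$ satisfies (5) with a larger $L$, and it is regular if $\rho$ is. On $\mathcal C$,
$$\nabla h^TF\ge M\big(\nabla\rho_\theta^TF+\psi'(V)W\rho_\theta\big)\ge0.$$
The last inequality holds on $\{V\le v_0\}$ because $\nabla\rho_\theta=0$ there, and elsewhere by the choice of $\psi$. ∎

**Remark V.2** *(Comparison with [1]):* Under the same hypothesis, [1, Theorem V.3(iii)] provides a CLF-eCBF pair. To obtain a CLF-CBF pair, [1, Theorem V.3(ii)] also requires one of the conditions of Theorem II.2. Multiplying a candidate by a decaying exponential is a device from the proof of [1, Theorem IV.3(iii)]. Here the exponent is built from $V$. •

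## VI. Conclusions

Every closed set with nonempty interior that a locally Lipschitz feedback makes invariant admits a CBF, and a regular one if it has a regular candidate. The rates that work for all such sets are exactly those with $\int_0^1dr/\alpha(r)<\infty$. For a fixed feedback, Osgood rates correspond to robustness on finite horizons, and locally Lipschitz rates to robustness against exponentially decaying disturbances. Safe stabilization of an interior equilibrium allows every rate.

The CBFs constructed in Theorem IV.9 have vanishing gradient on the boundary and certify safety through (5). We have not characterized when they can be taken regular, nor when the infimum of the linear gains is attained.
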